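# Multiply robust estimation of principal survival causal effects when noncompliance is delayed and its timing is unrecorded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal stratification analyses of survival trials often treat the treatment received as a baseline variable. Yet patients switch during follow-up, and those who fail or are censored first are recorded as adherent. Motivated by the ADAPTABLE trial, we ask what such data identify without the switching times. We assume unconfounded assignment, monotonicity, principal ignorability up to the switch, and independent censoring whose hazard is unaffected by switching. If assignment affects no one, delay makes the limit of the existing multiply robust estimator nonnegative for never-takers and nonpositive for always-takers, and we determine when these signs are strict. Censoring can remove this bias. When pre-switch failure rates and switching rates are continuous and positive, the effect curves are identified if and only if censoring can occur in every time interval, given assignment and covariates. Under a positive lower bound on the censoring hazard and further regularity conditions, we derive the efficient influence function and an estimator that is consistent when any one of five working models is wrong. Finally, we bound covariate-specific complier effects when switching changes the censoring hazard. These bounds are sharp under an explicit condition that keeps the complier stratum nonempty.

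## 1. Introduction

### 1.1. Dose switching in ADAPTABLE and motivating question

The ADAPTABLE trial randomized 15,076 patients with cardiovascular disease to 325 mg or 81 mg of daily aspirin. It found no intention-to-treat difference in the time to death or hospitalization for stroke or myocardial infarction (Jones et al., 2021). About 35% of the high-dose arm and 6% of the low-dose arm took the other dose.

Cheng et al. (2023) developed a multiply robust estimator of the principal survival causal effects (PSCEs) and applied it to this trial. High-dose assignment appeared significantly protective for always low-dose takers. The estimates for compliers and always high-dose takers were mostly negative, though not significant.

Their data record one received dose per patient. In a companion analysis, Liu, Wruck and Li (2023) use the dose at the last visit and set the timing aside, because most switches occurred within three weeks. Any delay, however, has a consequence: a patient must remain event-free and under observation long enough to be counted as a switcher. Survival then helps determine the cell in which the patient is analyzed.

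This raises our question. *If noncompliance takes time to appear, what does the multiply robust estimator estimate, and can the PSCEs be recovered from the same variables, with no switching times?*

### 1.2. Related literature and our contributions

Principal stratification is due to Frangakis and Rubin (2002). Cheng et al. (2023) extend to censored outcomes the principal ignorability methods of Ding and Lu (2017) and Jiang, Yang and Ding (2022). Nguyen et al. (2024) and Chen, Harhay and Li (2026) relax principal ignorability. All of these methods take treatment receipt under the assigned arm to be observed.

Classifying patients by a later exposure is known to cause immortal time bias (Suissa, 2008). The usual remedies need the exposure time or the status at a landmark (Mantel and Byar, 1974; Anderson, Cain and Gelber, 1983). Mattei et al. (2025) model switching times in a Bayesian parametric principal stratification. Wang, Chan and Gao (2026) identify always-complier survival effects from visit-level adherence, under one-sided noncompliance, an exclusion restriction and a hidden Markov model. Martinussen, Knudsen and Rytgaard (2026) derive efficient estimators for interventions on treatment timing in an illness–death model.

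Our identification argument borrows from carcinogenicity experiments, where animals sacrificed at random reveal the prevalence of an occult tumor (McKnight and Crowley, 1984; Dewanji and Kalbfleisch, 1986; see also Gomes, Groeneboom and Wellner, 2019). Censored patients play that role here. The use of frequent inspections to identify a single three-state process is an idea from that literature. Weighting inspections by their inverse intensity goes back at least to van der Laan and Robins (1998).

We make four contributions, under the assumptions of Section 2 and the additional conditions stated with each result.

1. We show that ignoring delay produces spurious heterogeneity with the signs reported for ADAPTABLE (Theorem 1).
2. We characterize the immortal time compatible with the data, and obtain a necessary and sufficient condition for identifying all three PSCEs (Proposition 1 and Theorem 2).
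3. We construct an efficient, triply robust estimator (Theorems 3 and 4).
4. We give sharp conditional bounds when the identifying conditions on censoring fail (Theorem 5).

To our knowledge, these are the first such results for PSCEs under delayed noncompliance that use only the dose at exit. They allow two-sided noncompliance and need neither an exclusion restriction nor a Markov model for survival after the switch.

## 2. Notation, estimands, and assumptions

Let $X$ denote baseline covariates, and let $Z=1$ or $0$ indicate assignment to the high or low dose. Follow-up ends at $\tau$. Under assignment $z$, a patient has a failure time $T(z)$, a censoring time $C(z)\le\tau$, and a switching time $V(z)\in[0,\tau]\cup\{\infty\}$. The last is the time at which the patient would change dose if follow-up did not end first. As in Wang, Chan and Gao (2026), it is a latent characteristic that is defined even when failure precedes it.

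Write $T=T(Z)$, $C=C(Z)$ and $V=V(Z)$. We observe $n$ independent copies of $(X,Z,A,U,\delta)$, where
$$U=\min(T,C),\qquad \delta=\mathbb I(T<C),\qquad A=\mathbb I(V>U).$$
The recorded dose is $Z$ if $A=1$ and $1-Z$ otherwise, so these are the variables used by Cheng et al. (2023). Their framework corresponds to $V(z)\in\{0,\infty\}$.

The principal stratum $G$ takes three values:

- $G=c$ (compliers) if $V(0)=V(1)=\infty$;
- $G=n$ (always low-dose takers, or never-takers) if only $V(1)$ is finite;
- $G=a$ (always high-dose takers, or always-takers) if only $V(0)$ is finite.

For $u\le\tau$, the PSCE is
$$\Delta_g(u)=\mathbb P\{T(1)\ge u\mid G=g\}-\mathbb P\{T(0)\ge u\mid G=g\}.$$
We write $\Delta_g(u\mid x)$ for its version conditional on $X=x$, and $e_g(X)=\mathbb P(G=g\mid X)$.

**Assumption 1.** (Unconfoundedness and overlap) $\{T(z),C(z),V(z):z=0,1\}\perp Z\mid X$, and $\pi_z(X)=\mathbb P(Z=z\mid X)$ is bounded away from zero.

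**Assumption 2.** (Monotonicity) $V(0)$ and $V(1)$ are never both finite, and $e_g(X)>0$ for $g\in\{c,n,a\}$.

**Assumption 3.** (Principal ignorability up to the switch) For $t\le\tau$ with $t<V(z)$,
$$\mathbb P\{T(z)\ge t\mid G,V(z),X\}=\mathcal S_z(t\mid X)=\exp\Big\{-\int_0^t\lambda_z(s\mid X)\,ds\Big\}.$$

Thus patients in the same arm who are still on their assigned dose share a hazard, given $X$. Survival after the switch is unrestricted.

**Assumption 4.** (Conditionally independent censoring) $T(z)\perp C(z)\mid\{V(z),X\}$. Given $\{V(z),X\}$, the hazard of $C(z)$ at $t<\tau$ is $\mu_z(t\mid X)$ before the switch and $\mu_z^+(t\mid X)$ after it.

Without delay, Assumptions 1–4 are continuous-time versions of the four assumptions of Cheng et al. (2023). Point identification will use one more, which we relax in Section 6.

**Assumption 5.** (Switch-independent censoring) $\mu_z^+=\mu_z$.

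Assumptions 4 and 5 together say that $C(z)\perp\{T(z),V(z)\}\mid X$. Throughout, we also require three regularity conditions given $(Z,X)$: $U$ has a density on $[0,\tau)$; $\mathbb P(U=\tau,A=1)>0$; and $\mathbb P(U=\tau,V\le s)>0$ for every $s>0$.

We suppress $X$ from now on, and suppress $z$ when the arm is fixed. Define, conditionally on $X$,
$$W_z(t)=\mathbb P\{V(z)>t\},\quad w_z=W_z(\tau),\quad B_z(t)=\mathbb P\{T(z)\ge t\},\quad K_z(t)=e^{-\int_0^t\mu_z}.$$
Monotonicity gives $e_c=w_0+w_1-1$, $e_n=1-w_1$ and $e_a=1-w_0$. By Assumption 3, patients with $V(z)=\infty$ contribute $w_z\mathcal S_z$ to $B_z$. Hence $\Delta_g(u)=\mathbb E[\phi_g]/\mathbb E[e_g]$, where, with all curves evaluated at $u$,
$$
\begin{aligned}
\phi_c&=(w_0+w_1-1)(\mathcal S_1-\mathcal S_0),\\
\phi_n&=B_1-w_1\mathcal S_1-(1-w_1)\mathcal S_0,\\
\phi_a&=(1-w_0)\mathcal S_1+w_0\mathcal S_0-B_0 .
\end{aligned}\tag{1}
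$$

## 3. Identifying principal survival causal effects under delay

### 3.1. The immortal mass

Fix an arm and a covariate value. A superscript $-$ refers to recorded adherers ($A=1$), and a superscript $+$ to recorded switchers ($A=0$). Let
$$y^-(t)=\mathbb P(U\ge t,A=1),\qquad y^+(t)=\mathbb P(U\ge t,A=0).$$
Let $f^\pm$ and $k^\pm$ be the corresponding subdensities of observed failure and censoring on $(0,\tau)$, and put $y=y^-+y^+$ and $k=k^-+k^+$. All of these functions are observable.

The key unobserved function is the *immortal mass*
$$J(t)=\mathbb P(t<V\le U).$$
It counts the patients who will be recorded as switchers but have not switched by $t$. Under Assumptions 1–4, the true adherent risk set $Q(t)=\mathbb P(U\ge t,V>t)$ satisfies
$$Q=y^-+J=W\mathcal SK,\qquad f^-=\lambda Q,\qquad k^-=\mu Q,\qquad k^+=\mu^+(y^+-J).\tag{2}$$

Call a function $L$ on $[0,\tau]$ a *candidate* if it is nonincreasing and right-continuous, $L(\tau)=0$, and $y^+-L$ has a positive lower bound on $[s,\tau]$ for each $s>0$. Set
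$$\mathcal S[L](u)=\exp\Big(-\int_0^u\frac{f^-}{y^-+L}\Big),\qquad w[L]=y^-(\tau)\exp\Big(\int_0^\tau\frac{f^-+k^-}{y^-+L}\Big).\tag{3}$$
A pair of candidates $(L_0,L_1)$, one per arm and measurable in $x$, is *admissible* if $w_0[L_0]+w_1[L_1]>1$ almost surely.

**Proposition 1.** (Observational equivalence) *Under Assumptions 1–4, $(J_0,J_1)$ is admissible, $\mathcal S_z=\mathcal S_z[J_z]$ and $w_z=w_z[J_z]$. Conversely, every admissible pair $(L_0,L_1)$ is the immortal mass of a distribution that satisfies Assumptions 1–4 and has the same observed-data law. Its censoring hazards before and after the switch are $k^-/(y^-+L)$ and $k^+/(y^+-L)$.*

Proofs for this section are in Appendix A. Since $w[L]$ decreases in $L$, the pair $(0,0)$ is always admissible. Data generated with delay therefore always fit the no-delay model exactly, and covariate balance checks cannot reveal the problem.

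### 3.2. Consequences of ignoring the delay

Let $\Delta_g^*(u)$ be the PSCE of the no-delay distribution given by Proposition 1 with $L=0$. Its survival curves, indexed by assigned and recorded dose, are
$$\mathcal S^*_{zz}(u)=\exp\Big(-\int_0^u\frac{f_z^-}{y_z^-}\Big),\qquad \mathcal S^*_{z,1-z}(u)=\exp\Big(-\int_0^u\frac{f_z^+}{y_z^+}\Big).\tag{4}$$
The quantities $\Delta_n^*$, $\Delta_c^*$ and $\Delta_a^*$ are positively weighted averages over $X$ of $\mathcal S^*_{10}-\mathcal S^*_{00}$, $\mathcal S^*_{11}-\mathcal S^*_{00}$ and $\mathcal S^*_{11}-\mathcal S^*_{01}$, respectively.

By Proposition 1 of Cheng et al. (2023), their estimator converges to $\Delta_g^*(u)$ if one of three sets of working models is correct for this distribution. The sets are: propensity score, principal score and censoring; propensity score and outcome; and principal score and outcome.

**Theorem 1.** (Spurious heterogeneity) *Suppose Assumptions 1–5 hold and $T(1)=T(0)$. Then $\lambda_0=\lambda_1=:\lambda$, and the following hold for every $u\le\tau$.*

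*(i) We have $\Delta_n^*(u)\ge0\ge\Delta_a^*(u)$. Each inequality is strict if and only if $\mathbb E\int_0^u\lambda(J_0+J_1)\,dt>0$.*

*(ii) If also $\mu_0=\mu_1$ and $W_1/W_0$ is nonincreasing in $t$, then $\Delta_c^*(u)\le0$. This inequality is strict if $\mathbb E\int_0^u\lambda\,(W_1/W_0-w_1/w_0)\,dt>0$.*

The condition on $W_1/W_0$ says that switching is faster in the high-dose arm. Because $T(1)=T(0)$ makes every subgroup effect zero, the discrepancy does not depend on how the strata are defined.

### 3.3. Identification formulas

**Theorem 2.** (Identification through censoring) *Suppose Assumptions 1–5 hold.*

*(i) Suppose that, in both arms and for almost every $x$, $\mu_z$ has positive integral over every open subinterval of $(0,\tau)$. Then all three PSCE curves are identified by (1) and (3). Here $\mu=k/y$ and $B=y/K$. Moreover, almost everywhere on $\{k>0\}$,*
$$J=\frac{k^-y^+-k^+y^-}{k},\qquad \lambda=\frac{f^-}{y^-}\times\frac{k/y}{k^-/y^-},\tag{5}$$
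*and the first equation determines $J$ uniquely among candidates.*

*(ii) Suppose that, in one arm and for $x$ in a set of positive probability, $\mu_z$ vanishes on an open interval on which $\lambda_z$ and $-W_z'$ are continuous and positive. Then none of the three curves is identified.*

In particular, when $\lambda_z$ and $-W_z'$ are continuous and positive on $(0,\tau)$, the support condition in (i) is necessary and sufficient. In that case complete follow-up to $\tau$ leaves the PSCE curves unidentified, while an arbitrarily small constant censoring hazard identifies them.

The second formula in (5) explains why. Removing immortal time from the adherent cell inflates its failure hazard and its censoring hazard by the same factor, $1+J/y^-$. The inflation of the censoring hazard can be measured against the whole arm and then divided out. Censoring thus acts as an exact negative control outcome, in the sense of Lipsitch, Tchetgen Tchetgen and Cohen (2010).

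**Remark 1.** (A diagnostic) Under Assumption 5, equation (2) gives
$$k^-/y^--k^+/y^+=\mu J\,(1/y^-+1/y^+).$$
Delay therefore shows up as excess censoring among recorded adherers. The existing method already fits both of these cell-specific censoring models.

## 4. Multiply robust estimation

### 4.1. Specification of the working models

**Assumption 6.** (Bounded rates) For some $\kappa>0$, we have $e_c\ge\kappa$ and $\mu_z\ge\kappa$. The hazards $\lambda_z$, $\mu_z$ and $-B_z'/B_z$ are at most $1/\kappa$.

Let $q=Q/y$ be the adherent fraction of those at risk. By (2), $q(t)=\mathbb P(A=1\mid U=t,\delta=0)$. We use five working models, $\mathcal M_\pi,\mathcal M_e,\mathcal M_T,\mathcal M_C,\mathcal M_q$, for $\pi,W,\lambda,\mu,q$, respectively. They determine $w$, $\mathcal S$, $K$, $Q=W\mathcal SK$ and $B=W\mathcal S/q$.

Let $N^T$ and $N^C$ count observed failure and censoring before $\tau$. The adherent person-time $\mathbb I(U\ge t,V>t)\,dt$ is unobserved. We replace it by
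$$d\mathcal E(t)=\mathbb I(U\ge t)\,q(t)\,dt+\frac{A-q(t)}{\mu(t)}\,dN^C(t).\tag{6}$$
This has mean $Q(t)\,dt$ if either $q$ or $\mu$ is correct.

The models for $\pi$, $\mu$ and $q$ are ordinary regressions, the last fitted among censored patients. Models for $\lambda$ and for an absolutely continuous $W$ can be fitted with the estimating functions
$$\int_0^\tau h\,(A\,dN^T-\lambda\,d\mathcal E),\qquad h(0)W(0)-A\,h(U)+\int_0^\tau\frac{(hW)'}{W}\,d\mathcal E,\tag{7}$$
where $h(t,X)$ is bounded and uniformly Lipschitz in $t$. Both have mean zero at the true $\lambda$ and $W$ if either $q$ or $\mu$ is correct (Appendix B.1). The first does not involve $W$ and the second does not involve $\lambda$, so an error in one model does not contaminate the other.

### 4.2. Efficient influence function and triple robustness

In each arm, define
$$
\begin{aligned}
H^{\mathcal S}&=-\mathcal S(u)\int_0^u\frac{A\,dN^T-\lambda\,d\mathcal E}{Q},\\
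H^{w}&=\frac{A\,\mathbb I(U=\tau)}{\mathcal S(\tau)K(\tau)}-w+w\int_0^\tau\frac{A\,(dN^T+dN^C)-(\lambda+\mu)\,d\mathcal E}{Q},\\
H^{B}&=\frac{\mathbb I(U\ge u)}{K(u)}-B(u)+B(u)\int_0^u\frac{dN^C-\mathbb I(U\ge t)\,\mu\,dt}{BK}.
\end{aligned}
$$
The last is the usual augmented censoring-weighted residual (Bai, Tsiatis and O'Brien, 2013). Viewing (1) as polynomials, set
$$\psi_g^{(1)}=\phi_g+\sum_{z=0}^1\frac{\mathbb I(Z=z)}{\pi_z}\Big(\frac{\partial\phi_g}{\partial\mathcal S_z}H_z^{\mathcal S}+\frac{\partial\phi_g}{\partial w_z}H_z^{w}+\frac{\partial\phi_g}{\partial B_z}H_z^{B}\Big).$$
Define $\psi_g^{(2)}$ in the same way, with $e_g$ in place of $\phi_g$.

**Theorem 3.** (Efficient influence function) *Consider the observed-data model given by Assumptions 1–6. Suppose that, at the true distribution, $W_z$ is absolutely continuous on $[0,\tau]$ with $\kappa\le-W_z'\le1/\kappa$. Immediate switching, $W_z(0)<1$, is allowed. Then the tangent space contains all square-integrable mean-zero functions, and the efficient influence function of $\Delta_g(u)$ is*
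$$\psi_g^{\rm eif}=\big\{\psi_g^{(1)}-\Delta_g(u)\,\psi_g^{(2)}\big\}\big/\mathbb E[e_g].$$

With $\mathbb P_n$ denoting the sample average, our estimator is
$$\widehat\Delta_g(u)=\mathbb P_n\big[\widehat\psi_g^{(1)}\big]\big/\mathbb P_n\big[\widehat\psi_g^{(2)}\big].$$
The nuisance functions are cross-fitted over a fixed number of folds (Chernozhukov et al., 2018). We require the fitted functions to be nonnegative and uniformly bounded, with $\widehat\pi_z,\widehat W_z,\widehat\mu_z,\widehat q_z$ uniformly bounded away from zero.

Let $r_\pi,r_e,r_T,r_C,r_q$ be the $L_2$ errors of the five fits, maximized over arms and folds. All norms integrate over $X$. In time, $r_T$ and $r_C$ use Lebesgue measure on $[0,\tau]$, while $r_e$ and $r_q$ add unit masses at $u$ and $\tau$. Put
$$R=r_e\,r_T+(r_\pi+r_C)(r_e+r_T+r_q).$$

**Theorem 4.** (Triple robustness) *Suppose Assumptions 1–6 hold and the fits are bounded as above. For each $g\in\{c,n,a\}$:*

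*(i) The estimator $\widehat\Delta_g(u)$ is consistent under $\mathcal M_{\pi+e+C}\cup\mathcal M_{\pi+T+C}\cup\mathcal M_{e+T+q}$. That is, it is consistent if the three errors in any one of these sets tend to zero in probability.*

*(ii) If all five errors are $o_p(1)$ and $R=o_p(n^{-1/2})$, then*
$$\widehat\Delta_g(u)-\Delta_g(u)=\mathbb P_n[\psi_g^{\rm eif}]+o_p(n^{-1/2}).$$
*The estimator is then asymptotically normal, and it is efficient under the conditions of Theorem 3.*

Proofs are in Appendix B. Any one of the five models may be wrong, and so may certain pairs. In a randomized trial with a correct censoring model, it suffices to model either switching or pre-switch survival correctly.

**Remark 2.** (The cost of not recording switching times) Without covariates, the efficiency bound for $\Delta_c(u)$ in Theorem 3 is
$$\sum_{z=0}^1\frac{\mathcal S_z(u)^2}{\pi_z}\int_0^u\frac{\lambda_z}{Q_z}\Big\{1+(1-q_z)\frac{\lambda_z}{\mu_z}\Big\}\,dt .$$
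To see this, split $A\,dN^T-\lambda\,d\mathcal E$ into $A\,dN^T-\mathbb I(U\ge t)\lambda q\,dt$ and $-(\lambda/\mu)(A-q)\,dN^C$. These parts are orthogonal, with variance rates $\lambda Q$ and $\lambda^2(1-q)Q/\mu$.

Replacing the braces by 1 gives the variance of Kaplan–Meier estimators that censor at known switching times. The loss is therefore small when censoring is much more frequent than failure throughout $(0,u)$. If $\lambda_z>0$, it diverges as censoring disappears.

## 5. An illustration calibrated to ADAPTABLE

We do not have the patient-level data, so we give an exact calculation based on summaries in Cheng et al. (2023). Let $T(1)=T(0)$ be exponential with 38-month risk 7.4%, independent of switching. Take $w_1=0.653$ and $w_0=0.940$, with no covariates and no censoring in the first year. In each arm, a fraction $p$ of the would-be switchers switch at a time uniform on the first year. The rest switch immediately.

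With $m=\mathbb E\{\mathcal S(V)\mid V<\infty\}$, the curves in (4) reduce to $y^\pm(12)/y^\pm(0)$, so
$$\mathcal S^*_{z,1-z}(12)=\frac{\mathcal S(12)}{m},\qquad \mathcal S^*_{zz}(12)=\frac{w_z\,\mathcal S(12)}{1-(1-w_z)m}.$$

*Table 1. Limits of the no-delay estimator at 12 months. All true effects are zero.*

| Delayed fraction $p$ | $\Delta_n^*(12)$ | $\Delta_c^*(12)$ | $\Delta_a^*(12)$ |
|---|---|---|---|
| 0.1 | 0.0013 | −0.0005 | −0.0018 |
| 0.4 | 0.0050 | −0.0022 | −0.0072 |
| 1.0 | 0.0126 | −0.0055 | −0.0181 |

The published estimate of $\Delta_n(12)$ is 0.018, with 95% confidence interval $(0.012,0.024)$. The first two rows agree with the report that most switches were early. At $p=0.4$, the bias is close to the half-width of that interval.

Delay can thus matter for inference even when most switches are immediate. This example does not account for the full published estimate or for its later decline, and we do not claim that the finding is entirely an artifact.

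## 6. Sensitivity analysis for the censoring assumption

Censoring in ADAPTABLE includes aspirin discontinuation, which may depend on the current dose. We therefore replace Assumption 5 by
$$\Gamma^{-1}\mu_z\le\mu_z^+\le\Gamma\mu_z,\qquad 1\le\Gamma\le\infty,\tag{8}$$
where $\Gamma=\infty$ imposes no restriction. We also drop the support condition on censoring.

For finite $\Gamma$, define on $\{k>0\}$
$$J^{(\gamma)}=\frac{\gamma k^-y^+-k^+y^-}{\gamma k^-+k^+},\qquad j_{\rm lo}=\max\{J^{(1/\Gamma)},0\},\qquad j_{\rm hi}=J^{(\Gamma)}.$$
Where $k=0$, or if $\Gamma=\infty$, set $j_{\rm lo}=0$ and $j_{\rm hi}=y^+$. For $t<\tau$, define the monotone envelopes
$$\underline J(t)=\operatorname*{ess\,sup}_{(t,\tau)}j_{\rm lo},\qquad \overline J(t)=\lim_{s\downarrow t}\ \operatorname*{ess\,inf}_{(0,s)}j_{\rm hi},$$
and let both vanish at $\tau$.

**Theorem 5.** (Sharp conditional bounds) *Suppose Assumptions 1–4 and (8) hold. For almost every $x$:*

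*(i) For all $u\le\tau$,*
$$\mathcal S_1[\underline J_1](u)-\mathcal S_0[\overline J_0](u)\ \le\ \Delta_c(u\mid x)\ \le\ \mathcal S_1[\overline J_1](u)-\mathcal S_0[\underline J_0](u).$$

*(ii) If $\Gamma=1$, then for $g\in\{n,a\}$, $\Delta_g(\tau\mid x)$ lies between the values of $\phi_g/e_g$ computed from (1) and (3) at $(\underline J_0,\underline J_1)$ and at $(\overline J_0,\overline J_1)$.*

*If $w_0[\overline J_0]+w_1[\overline J_1]>1$ almost surely, each interval is the closure of the corresponding identified set.*

The proof is in Appendix C. At $\Gamma=\infty$, the bounds on each complier curve are
$$\exp\Big(-\int_0^u f^-/y^-\Big)\le\mathcal S(u)\le\exp\Big(-\int_0^u f^-/y\Big).$$
The curve used by the no-delay analysis is therefore the lowest one compatible with the data. In the example of Section 5 with $p=0.4$, the sharp interval for $\Delta_c(12)$ at $\Gamma=1$ is $[-0.0036,\,0.0069]$.

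## 7. Discussion

Robustness to working models does not protect against classifying patients by a dose that they had to survive to receive. Under Assumptions 1–6, censored patients supply the information needed to correct this error, and efficient estimation remains possible under the conditions of Theorems 3 and 4.

The correction has costs. Assumption 5 restricts censoring in a way that Cheng et al. (2023) do not, and Proposition 1 shows that Assumptions 1–4 alone cannot determine the immortal mass. The estimator requires a censoring hazard bounded away from zero, and an estimate of that hazard rather than only its integral. The dose at exit must be recorded accurately for both failures and censorings, and we allow only one switch per patient.

Our closed-form bounds are conditional on covariates, and for $\Gamma>1$ they cover compliers only. Extending them, studying finite-sample performance, and applying the diagnostic of Remark 1 to ADAPTABLE remain to be done.

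## Appendix A. Proofs for Section 3

### A.1. Proof of (2) and Proposition 1

Fix $(z,x)$. Given $V=v$, the times $T$ and $C$ are independent, with survival functions $\mathcal S$ and $K$ before $v$. This gives $Q=W\mathcal SK$, $f^-=\lambda Q$, $k^-=\mu Q$ and $k^+=\mu^+(y-Q)$. The event $\{U\ge t,V>t\}$ is the disjoint union of $\{U\ge t,A=1\}$ and $\{t<V\le U\}$. Hence $Q=y^-+J$, which completes (2).

The function $J$ is nonincreasing, right-continuous and zero at $\tau$. For $t\ge s>0$,
$$y^+(t)-J(t)=\mathbb P(U\ge t,V\le t)\ge\mathbb P(U=\tau,V\le s)>0,$$
so $J$ is a candidate. Equation (2) yields $\mathcal S=\mathcal S[J]$ and $w=w[J]$. Admissibility is the statement $e_c>0$.

For the converse, let $L$ be a candidate. Put $\widetilde Q=y^-+L$ and $D=y^+-L$. Let $\widetilde{\mathcal S}$ and $\widetilde K$ have hazards $f^-/\widetilde Q$ and $k^-/\widetilde Q$, and set $\widetilde W=\widetilde Q/(\widetilde{\mathcal S}\widetilde K)$. Since $dy^-=-(f^-+k^-)\,dt$,
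$$d\widetilde W=\frac{dL}{\widetilde{\mathcal S}\widetilde K}\le0,\qquad \widetilde W(0)=1-D(0)\le1,\qquad \widetilde W(\tau)=w[L].$$

Draw $V$ with survival function $\widetilde W$, placing mass $w[L]$ at $\infty$. Given $V$, draw $T$ and $C$ independently. Their hazards are $f^-/\widetilde Q$ and $k^-/\widetilde Q$ before $V$, and $f^+/D$ and $k^+/D$ afterwards. Put the remaining mass of $C$ at $\tau$ and that of $T$ at $\tau+1$.

Then $\mathbb P(U\ge t,V>t)=\widetilde Q(t)$. Write $\omega=(f^++k^+)/D$ and $\sigma(dv)=\widetilde{\mathcal S}(v)\widetilde K(v)\,\mathbb P(V\in dv)$. We have
$$\mathbb P(U\ge t,V\le t)=\int_{[0,t]}e^{-\int_v^t\omega}\,\sigma(dv).$$
Here $\sigma\{0\}=D(0)$, and on $(0,\tau]$ we have $\sigma=-dL$ and $dD=\sigma(dt)-\omega D\,dt$. For $0<s<t$, solving this linear equation gives
$$D(t)=D(s)\,e^{-\int_s^t\omega}+\int_{(s,t]}e^{-\int_v^t\omega}\,\sigma(dv).$$
Letting $s\downarrow0$ shows that $\mathbb P(U\ge t,V\le t)=D(t)$.

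Multiplying the two risk sets by their hazards recovers $f^\pm$ and $k^\pm$, and the masses at $\tau$ are $y^\pm(\tau)$. The observed law is therefore unchanged, and the immortal mass is $\widetilde Q-y^-=L$. The regularity conditions hold because $\mathbb P(U=\tau,V\le s)=D(s)e^{-\int_s^\tau\omega}>0$.

It remains to join the arms. Note that $w[L]\le w[0]=y^-(0)<1$. Given $X$, draw $G=c,n,a$ with the positive probabilities
$$w_0[L_0]+w_1[L_1]-1,\qquad 1-w_1[L_1],\qquad 1-w_0[L_0].$$
Draw each $V(z)$ from its law conditioned to be finite or infinite, as $G$ requires. Draw $\{T(z),C(z)\}$ given $V(z)$ as above, and draw $Z$ independently given $X$. Assumptions 1–4 hold by construction. ∎

### A.2. Proof of Theorem 1

Assumption 3 for compliers gives $\mathcal S_0=\mathcal S_1=:\mathcal S$. Every stratum has $V(z)=\infty$ for some $z$, so every stratum has survival function $\mathcal S$. Thus $B_0=B_1=\mathcal S$.

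By Assumption 5, $y=\mathcal SK$ and $f^-+f^+=\lambda y$. Combining this with (2),
$$\frac{f^-}{y^-}=\lambda\Big(1+\frac{J}{y^-}\Big),\qquad \frac{f^+}{y^+}=\lambda\Big(1-\frac{J}{y^+}\Big).$$
Therefore
$$\frac{\mathcal S^*_{10}(u)}{\mathcal S^*_{00}(u)}=\exp\int_0^u\lambda\Big(\frac{J_1}{y_1^+}+\frac{J_0}{y_0^-}\Big),\qquad \frac{\mathcal S^*_{01}(u)}{\mathcal S^*_{11}(u)}=\exp\int_0^u\lambda\Big(\frac{J_1}{y_1^-}+\frac{J_0}{y_0^+}\Big).$$
Averaging the corresponding differences with positive weights proves (i).

For (ii), equation (2) gives $f^-+k^-=W(\lambda+\mu)y$ and $y^-(\tau)=W(\tau)y(\tau)$. The density of $U$ is $(\lambda+\mu)y$, so $y^-(t)=\mathbb E\{W(U)\mathbb I(U\ge t)\}$. Hence
$$\frac{f^-(t)}{y^-(t)}=\frac{\lambda(t)}{\mathbb E\{W(U)/W(t)\mid U\ge t\}}.$$
The law of $U$ is the same in both arms, and $W_1(s)/W_1(t)\le W_0(s)/W_0(t)$ for $s\ge t$. This hazard is therefore at least as large in arm 1 as in arm 0. Because $U$ has an atom at $\tau$, it is strictly larger wherever $\lambda(t)>0$ and $W_1(t)/W_0(t)>w_1/w_0$. ∎

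### A.3. Proof of Theorem 2

(i) With $\mu^+=\mu$, adding the last two equations of (2) gives $k=\mu y$. Independence of censoring gives $y=BK$. On $\{k>0\}$ we have $Q=yk^-/k$, which yields (5).

Two candidates satisfying the first equation of (5) almost everywhere on $\{k>0\}$ agree on a dense subset of $(0,\tau)$. By right-continuity they agree everywhere. Now apply (3) and (1).

(ii) By countability, a single interval $[s_1,s_2]\subset(0,\tau)$ with rational endpoints has the stated properties for all $x$ in a set of positive probability. Fix $u\in(s_1,s_2)$. For those $x$, choose smooth nonnegative functions $b_1$ and $b_2$, compactly supported in $(s_1,u)$ and $(u,s_2)$, and scaled so that $\int b_if^-=1$. Define $L$ by
$$\frac1{y^-+L}=\frac1Q+\epsilon(b_1-b_2).$$
For other $x$, and in the other arm, keep $L=J$.

On $[s_1,s_2]$, the derivative $J'=\mathcal SKW'$ is continuous and negative. Also $L\to J$ in $C^1[s_1,s_2]$ as $\epsilon\to0$. Thus $L$ is a candidate for small $\epsilon$, and we take $\epsilon(x)$ to be the first member of $1/2,1/4,\ldots$ for which it is.

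Since $k^\pm=0$ on the interval and $L=J$ elsewhere, we have $w[L]=w$, so the pair is admissible. The distribution supplied by Proposition 1 has the original censoring hazards. It therefore satisfies Assumption 5 and has the original $B$.

However, $\mathcal S[L](u)=e^{-\epsilon(x)}\mathcal S(u)$. In each line of (1), the coefficient of $\mathcal S_z(u)$ is nonzero and its sign does not depend on $x$. All three values $\Delta_g(u)$ therefore change. ∎

## Appendix B. Proofs for Section 4

### B.1. The bias identity

Bars denote fixed working functions that obey the bounds of Section 4.2. Conditionally on $(Z,X)$, equations (2) and (6) give
$$\mathbb E\,d\bar{\mathcal E}=(Q+\xi)\,dt,\qquad \xi=y\,(q-\bar q)(\mu-\bar\mu)/\bar\mu.\tag{9}$$
If $\xi=0$, the first function in (7) has mean zero because $f^-=\lambda Q$. The second has mean zero because integration by parts gives
$$\int_0^\tau(hW)'\mathcal SK=h(\tau)Q(\tau)-h(0)W(0)+\int_0^\tau h(\lambda+\mu)Q=\mathbb E\{A\,h(U)\}-h(0)W(0).$$

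**Lemma 1.** *Under Assumptions 1–6, both $|\mathbb E\bar\psi_g^{(1)}-\mathbb E\phi_g|$ and $|\mathbb E\bar\psi_g^{(2)}-\mathbb Ee_g|$ are at most a constant times $R$. The constant depends only on $\tau$ and the assumed bounds.*

*Proof.* Write $\beta=\lambda+\mu$. For two survival functions $F,\bar F$ with hazards $\alpha,\bar\alpha$,
$$F(t)/\bar F(t)=1+\int_0^t(F/\bar F)(\bar\alpha-\alpha).$$
Apply this to $\mathcal S$, $\mathcal SK$ and $K$, and use (2) and (9). Conditionally on $(Z,X)$, we obtain
$$
\begin{aligned}
\mathbb E\bar H^{\mathcal S}-\{\mathcal S(u)-\bar{\mathcal S}(u)\}&=\bar{\mathcal S}(u)\int_0^u\Big\{\frac{\mathcal S}{\bar{\mathcal S}}\Big(\frac{WK}{\bar W\bar K}-1\Big)(\bar\lambda-\lambda)+\frac{\bar\lambda\xi}{\bar Q}\Big\}dt,\\
\mathbb E\bar H^{w}-(w-\bar w)&=\int_0^\tau\Big\{\frac{\mathcal SK}{\bar{\mathcal S}\bar K}\Big(w-\bar w\frac{W}{\bar W}\Big)(\bar\beta-\beta)-\frac{\bar w\bar\beta\xi}{\bar Q}\Big\}dt,\\
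\mathbb E\bar H^{B}-\{B(u)-\bar B(u)\}&=\int_0^u\frac{K}{\bar K}\Big\{B(u)-\bar B(u)\frac{B}{\bar B}\Big\}(\bar\mu-\mu)\,dt .
\end{aligned}
$$
All denominators are bounded away from zero. Moreover, $\sup_t|\bar{\mathcal S}-\mathcal S|\le\int|\bar\lambda-\lambda|$, and likewise for $K$. By the Cauchy–Schwarz inequality, the three right-hand sides have $L_1$ norms bounded by constants times, respectively,
$$(r_e+r_C)r_T+r_qr_C,\qquad r_e(r_T+r_C)+r_qr_C,\qquad (r_e+r_T+r_q)r_C.$$

Let $\eta=\{\mathcal S_z(u),w_z,B_z(u)\}_{z=0,1}$. For coordinate $j$, let $z_j$ be its arm and $d_j$ the corresponding right-hand side above. Then
$$
\begin{aligned}
\mathbb E(\bar\psi_g^{(1)}\mid X)-\phi_g(\eta)={}&\sum_j\partial_j\phi_g(\bar\eta)\Big\{\Big(\frac{\pi_{z_j}}{\bar\pi_{z_j}}-1\Big)(\eta_j-\bar\eta_j)+\frac{\pi_{z_j}}{\bar\pi_{z_j}}d_j\Big\}\\
&-\big\{\phi_g(\eta)-\phi_g(\bar\eta)-\nabla\phi_g(\bar\eta)^\top(\eta-\bar\eta)\big\}.
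\end{aligned}
$$
The propensity terms have $L_1$ norm of order $r_\pi(r_e+r_T+r_q)$. By (1), the last braces are a signed sum of products $(w_z-\bar w_z)\{\mathcal S_{z'}(u)-\bar{\mathcal S}_{z'}(u)\}$, so they contribute order $r_er_T$. Adding the bounds gives a constant times $R$. The same argument applies to the affine function $e_g$. ∎

### B.2. Proof of Theorem 3

Given $(Z,X)$, the observed law is determined by the three cause-specific hazards $\nu^\pm=f^\pm/y$ and $\mu$, together with $q(t)=\mathbb P(A=1\mid U=t,\delta=0)$ for $t\le\tau$. Perturb these to
$$\nu^-(1+\epsilon h_1),\qquad \nu^+(1+\epsilon h_2),\qquad \mu(1+\epsilon h_3),\qquad q+\epsilon q(1-q)h_4.$$
The $h_i(t,Z,X)$ are bounded, and $h_4$ is uniformly Lipschitz in $t$. Also multiply the law of $(Z,X)$ by $1+\epsilon h_0$, with $h_0$ bounded and of mean zero. Call the result $P_\epsilon$.

*The path lies in the model.* The function $q=W\mathcal S/B$ is uniformly Lipschitz and bounded away from zero. Set $L_\epsilon=q_\epsilon y_\epsilon-y_\epsilon^-$. Then $L_\epsilon(\tau)=0$ and, uniformly,
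$$L_\epsilon'=y_\epsilon\{q_\epsilon'+\nu_\epsilon^--q_\epsilon(\nu_\epsilon^-+\nu_\epsilon^+)\}=J'+O(\epsilon).$$
The derivative $J'=\mathcal SKW'$ is negative and bounded away from zero. Furthermore,
$$y_\epsilon^+-L_\epsilon=(1-q_\epsilon)y_\epsilon=(y^+-J)\{1+O(\epsilon)\},\qquad w_\epsilon[L_\epsilon]=w+O(\epsilon).$$
For small $|\epsilon|$, the pair is therefore admissible for $P_\epsilon$. The construction in Appendix A.1 uses only the observed functions and an admissible pair, so it applies to $P_\epsilon$. Both resulting censoring hazards equal $\mu_\epsilon$. Thus $P_\epsilon$ lies in the model, and its five nuisance functions are uniformly within $O(\epsilon)$ of the true ones.

*The scores are dense.* Let $M_1,M_2,M_3$ be the counting-process martingales of the three causes. The score is
$$s=h_0+\sum_{i=1}^3\int h_i\,dM_i+(1-\delta)\,h_4(U)\{A-q(U)\}.$$
Any bounded function $b$ of the exit time and cause, with mean zero given $(Z,X)$, equals the martingale sum with $h_i(t)=b(t,i)-\mathbb E(b\mid U>t,Z,X)$. Any square-integrable function with mean zero given $(Z,X,U,\delta,\delta A)$ has the form of the last term. Its coefficient can be approximated in the relevant $L_2$ norm by bounded functions that are uniformly Lipschitz in $t$. Together with $h_0$, these scores are dense among all square-integrable mean-zero functions.

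*The gradient.* Apply Lemma 1 with $P_\epsilon$ as the truth and the unperturbed nuisance functions as working values. This gives
$$\mathbb E_\epsilon\phi_{g,\epsilon}=\mathbb E_\epsilon\psi_g^{(1)}+O(\epsilon^2).$$
Since $\psi_g^{(1)}$ is bounded, the derivative at zero is $\mathbb E[\psi_g^{(1)}s]$. The same argument applies to $\mathbb E_\epsilon e_{g,\epsilon}$. By the quotient rule, $\Delta_g(u)$ has derivative $\mathbb E[\psi_g^{\rm eif}s]$ along each path. The scores are dense, so this mean-zero gradient is unique and hence efficient. ∎

### B.3. Proof of Theorem 4

Fix a fold and condition on its training sample. The functions $\widehat\psi_g^{(i)}$ are uniformly bounded, so their fold averages differ from their conditional means by $O_p(n^{-1/2})$. By Lemma 1, the numerator and denominator of $\widehat\Delta_g(u)$ equal $\mathbb E\phi_g$ and $\mathbb Ee_g>0$, up to $O_p(n^{-1/2}+R)$. All five errors are bounded, so $R=o_p(1)$ in each of the three cases. This proves (i).

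Each $\psi_g^{(i)}$ depends in a Lipschitz way on the nuisance functions, through their time integrals, their values at $U<\tau$, and the values of $W$ and $q$ at $u$ and $\tau$. The conditional density of $U$ on $(0,\tau)$ is bounded. Hence $\|\widehat\psi_g^{(i)}-\psi_g^{(i)}\|_2$ is at most a constant times the sum of the five errors.

Under (ii), this sum is $o_p(1)$. By Chebyshev's inequality, the centered fold average of $\widehat\psi_g^{(i)}-\psi_g^{(i)}$ is $o_p(n^{-1/2})$. Its conditional mean is $o_p(n^{-1/2})$ by Lemma 1. Summing over folds and linearizing the ratio proves (ii). ∎
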